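\documentclass[11pt]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtcolorbox{modelbox}{colback=gray!7,colframe=gray!35,boxrule=0.6pt,arc=1mm}
\tcolorboxenvironment{theorem}{colback=gray!5,colframe=gray!25,boxrule=0.5pt,arc=1mm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\pos}{pos}
\newcommand{\eps}{\varepsilon}

\title{Sorting from Counterexamples by Committee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner tries to identify a linear order on $n$ items by making guesses. Each
guess is answered by a pair of items that it allegedly misorders, and some
answers may be lies. Alon, Moran, and Moran showed that a lie costs $\Theta(n)$
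queries when the guesses are linear orders, although it costs only $O(1)$ when
they are arbitrary tournaments. We ask what a lie costs when each guess is the
majority vote of $r$ linear orders. For every fixed odd $r$, the long-run cost
per lie is
\[
    n^{\Theta(1/r^2)}.
\]
No bounded committee removes the polynomial cost, but the exponent is
quadratically smaller than the one given by random sampling. The upper bound
follows from a structural theorem: every digraph of directed girth at least
$n^{C/r^2+o(1)}$ is contained in the majority tournament of $r$ linear orders.
The lower bound uses Gromov's waist inequality. We also show that a constant cost
per lie is attainable if and only if $r=\Omega(\log n)$.
\end{abstract}

\section{Introduction}

Suppose a recommendation system keeps three ranked lists of restaurants. To
decide which of two restaurants its user prefers, it lets the lists vote. From
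time to time the user objects to one of these decisions, occasionally by mistake,
and the system revises its lists. Three lists take little more space than one, and
unlike one list they can express cyclic preferences. How much does this help the
system recover from mistaken objections? Would five lists, or a hundred, help
more?

\begin{modelbox}
\textbf{Ranking by committee.}
Fix an odd integer $r$. A target ranking $\pi^\star$ of $n$ items is hidden from
the learner. Each round has two steps.
\begin{enumerate}[leftmargin=22pt,itemsep=2pt,topsep=4pt]
\item The learner presents a \emph{committee} of $r$ linear orders. Its
\emph{majority tournament} places $i$ before $j$ if more than half of the orders
do.
\item The oracle returns a pair of items or ends the interaction. It may end the
interaction only if the majority tournament equals $\pi^\star$.
\end{enumerate}
A returned pair is a \emph{lie} if the majority tournament and $\pi^\star$ agree
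on it. The oracle lies at most $k$ times, and the learner is not told $k$.
\end{modelbox}

The case $r=1$ is the model of Alon, Moran, and Moran \cite{AMM26}, who proved
that its query complexity is $\Theta(n\log n+nk)$. They contrast this with the
$O(n\log n+k)$ queries used by weighted majority \cite{LW94}, whose guesses are
arbitrary tournaments. Every tournament is the majority of sufficiently many orders
\cite{McG53}, so committees interpolate between these two settings.

The $\Omega(nk)$ bound of \cite{AMM26} comes from a directed cycle on the $n$
items. A random rotation of the cycle violates any given arc with probability
$1/n$, yet every linear order violates some arc. A committee of three escapes
this argument, because the majority of three distinct rotations contains the whole
cycle. One might therefore hope that a few orders already bring the cost of a lie
down to a constant. We show that they do not, and we find the rate at which the
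cost falls.

\subsection{Our Results}

Digraphs have no loops, the \emph{girth} of a digraph is the length of its shortest
directed cycle (infinite if there is none), and $\log$ is to base two. An arc
$u\to v$ is \emph{forward} in an order that places $u$ before $v$, and
\emph{backward} otherwise. A digraph is
\begin{itemize}[itemsep=1pt]
\item \emph{$r$-representable} if it is contained in the majority tournament of
$r$ linear orders;
\item an \emph{$\eps$-consensus} if, under some distribution on linear orders,
each of its arcs is backward with probability at most $\eps$.
\end{itemize}
For $n\ge2$, let $\lambda_r(n)$ be the largest $\lambda$ such that some
$(1/\lambda)$-consensus on $n$ vertices is not $r$-representable. A routine
argument (Lemma~\ref{lem:reduction}) places the optimal number of queries between
\[
    \Omega\bigl(\lambda_r(n)\,k\bigr)
    \qquad\text{and}\qquad
    O\bigl(\lambda_r(n)\,(n\log n+k)\bigr).
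\]
We therefore call $\lambda_r(n)$ the \emph{cost of a lie}. For example,
$\lambda_1(n)=n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge2$ and all odd $r$,
\[
    \frac{n^{1/(4r^2)}}{24r^3}
    \;\le\;\lambda_r(n)\;\le\;
    n^{C/r^2}\,2^{C\sqrt{\log n}}.
\]
Hence, for large $n$, odd $r\le(\log n)^{1/4}$, and $k\ge n\log n$, the optimal
number of queries is
\[
    k\cdot n^{\Theta(1/r^2)}.
\]
The upper bound uses a deterministic learner, and the lower bound also applies to
randomized ones.
\end{theorem}

The obvious way to represent a consensus is to draw the committee from the
distribution that supports it. This gives $\lambda_r(n)\le4n^{4/(r+1)}$. The
improvement from $1/r$ to $1/r^2$ uses specially designed orders whose votes
almost cancel. Close votes are unavoidable here: if every arc must receive two
thirds of the votes, the correct exponent is $\Theta(1/r)$
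(Section~\ref{sec:lower}).

Our proof of the upper bound uses only the fact that an $\eps$-consensus has girth
at least $1/\eps$. We thus also obtain a statement about digraphs alone: \emph{for
fixed odd $r$, the largest girth of an $n$-vertex digraph that is not
$r$-representable is $n^{\Theta(1/r^2)}$.} The constant $C$ is large, so we include
a simpler bound for small committees. It shows that three orders already help:
$\lambda_3(n)=O(\sqrt n\log^2n)$.

\paragraph{Growing committees.}
Our second result identifies the committee size at which the learner performs as
well as one that may guess any tournament.

\begin{theorem}\label{thm:log}
For all $n\ge2$ and all odd $r$,
\[
    \Omega\Bigl(\bigl(\tfrac{\log n}{r}\bigr)^{1/3}\Bigr)
    \;\le\;\lambda_r(n)\;\le\;4n^{4/(r+1)}.
\]
Hence committees of size $r=r(n)$ achieve $O(n\log n+k)$ queries for all $k$ if
and only if $r=\Omega(\log n)$.
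\end{theorem}

\paragraph{Organization of the paper.}
Section~\ref{sec:overview} describes the ideas informally, and
Section~\ref{sec:related} reviews earlier work. Theorem~\ref{thm:main} is proved
in Section~\ref{sec:small} and Theorem~\ref{thm:log} in Section~\ref{sec:growing}.
Section~\ref{sec:open} lists what remains open.

\section{Proof Overview}\label{sec:overview}

\subsection{Upper Bounds}

\paragraph{Sampling as a benchmark.}
Consider an $\eps$-consensus with $\eps=n^{-1/D}$. A random order fails on a given
arc with probability at most $\eps$, so $O(D)$ independent trials suffice for a union bound
over the arcs. Sampling spends one committee member on each trial. We will fit
about $D$ trials into $O(\sqrt D)$ members.

\paragraph{Sharing members among many orders.}
Given disjoint blocks of items, each with its own order, two members can list
the blocks in opposite directions while agreeing inside every block. Their votes
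then cancel on all pairs from different blocks. Thus two members can carry many
orders, provided that no item takes part in more than one of them.

We arrange our orders in a table with $\Theta(\sqrt D)$ rows and $\Theta(\sqrt D)$
columns, and give each column four members. Every item is a \emph{host} in one row,
where it takes part in half of the orders. It is a \emph{guest} in every other row,
where it takes part in a single order. Any two items then meet in some order, and
no item needs to use a column twice. Two of the four members cancel the votes
between guests.

For this to work, a guest must find one order in the row that is correct on
\emph{all} of its arcs to and from the hosts. At the same time, each row must be
able to host all but an $\eps^{\Omega(\sqrt D)}$ fraction of the items.

\paragraph{Constructing a row.}
A digraph of large girth can be ordered by cutting it repeatedly along level sets of
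distance functions. The orders in a row make their cuts side by side, inside thin
and randomly placed windows. The hosts are the items that come near at most
$t=\Theta(\sqrt D)$ windows.

A guest $v$ may lie in many more windows, each of which threatens a different order.
However, only the first $O(t)$ of them matter. Let $u\to v\to u'$, where $u,u'$ are
hosts. If $v$ lies in a window and the cut there keeps all three items together, then
$u$ or $u'$ is near that window. This can happen at most $2t$ times. So most orders
separate $u$ from $u'$ early and correctly, and $v$ can be inserted between its
in-neighbors and its out-neighbors.

There is one complication. Later cuts depend on earlier ones, so a window may be
visible to some orders and not to others. We attach private \emph{guards} to every
cut, which let us charge each such window to one that all orders see. The guards
and the branching of the cuts account for the factor $2^{O(\sqrt{\log n})}$.

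\subsection{Lower Bounds}

The items are the points of a $d$-dimensional grid. We put an arc from $u$ to $v$ when
$v-u$ is close to a lexicographically positive vector of the lattice $m\mathbb Z^d$.
This is an $O(d/m)$-consensus, as witnessed by the lexicographic order on a randomly
shifted tiling by boxes.

Given a committee, we replace each real point $x$ by a random nearby item and record
$r$ quantiles of its position in each of the $r$ orders. This defines a continuous map
into $\mathbb R^{r^2}$. When $d=2r^2$, the waist inequality gives a fiber so large
that two of its points differ by nearly a nonzero lattice vector. The random items
near these two points are always joined by an arc. Since their quantiles coincide,
each member supports this arc with probability less than $\frac12+\frac1{2r}$, which
is too little for a majority.

For growing committees we use concentration of measure instead. Any $r$ orders are
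constant across some pair of sets of density $2^{-r-1}$. In a suitable
high-dimensional consensus, any two such sets are joined by arcs in both directions.

\section{Related Work}\label{sec:related}

\paragraph{Learning with restricted guesses.}
Our model is a form of learning from equivalence queries \cite{Ang88}, and the
closest work is \cite{AMM26}. Lemma~\ref{lem:reduction} restates their
strong-majority algorithm and their cycle adversary for general digraphs; our
contribution is the estimate of $\lambda_r(n)$. Hanneke, Livni, and Moran
\cite{HLM21} characterize learning with restricted guesses through the dual Helly
number. They also show that majority votes whose size is proportional to the dual VC
dimension achieve near-optimal mistake bounds. For rankings this size is $O(\log n)$.
The upper bound in Theorem~\ref{thm:log} is the standard sampling argument for
this regime, and the lower bound shows that with lies no smaller committee suffices.

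\paragraph{Majority tournaments.}
In the worst case, $\Theta(n/\log n)$ voters are needed to produce a tournament on $n$
items \cite{Ste59,EM64}. Bachmeier et al.\ \cite{BBG+19} study a constant number of
voters. The use of pairs of voters that cancel goes back to McGarvey \cite{McG53}. The
largest $1-\eps$ for which a tournament is an $\eps$-consensus is its
\emph{predictability} \cite{ST09}, which Chindelevitch and Harutyunyan \cite{CH26}
study together with representability by three and five voters. In this language, we
determine how close to one the predictability of a digraph must be to guarantee that
$r$ voters suffice, with no requirement on non-adjacent pairs. Our lower-bound
digraph resembles Tversky's lexicographic semiorders \cite{Tve69}.

\paragraph{Feedback sets and decompositions.}
A digraph is $3$-representable exactly when it has three disjoint feedback arc sets.
Gutin, Nielsen, Yeo, and Zhou \cite{GNYZ25} found digraphs of arbitrarily large girth
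without three such sets, by making every feedback arc set contain more than a third of
the arcs. By the results of \cite{Sey95,ENSS98}, examples of that kind have at most
polylogarithmic girth. Ours have girth $\Omega(n^{1/36})$. In the upper bound, cutting at
random distances follows the tradition of low-diameter decompositions \cite{LS93}, and
the table of hosts and guests is inspired by quorum systems of square-root size
\cite{Mae85}.

\section{Small Committees}\label{sec:small}

We start with some simple observations. Every order has a backward arc on every directed
cycle, so an $\eps$-consensus has girth at least $1/\eps$. Acyclic digraphs are
representable and a $2$-cycle is not, so $2\le\lambda_r(n)\le n$. Adding isolated
vertices shows that $\lambda_r(n)$ is nondecreasing in $n$. Adding an order and its
reverse shows that an $r$-representable digraph is $(r+2)$-representable.

\begin{lemma}\label{lem:reduction}
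Let $\lambda=\lambda_r(n)$. Some deterministic learner that does not know $k$ makes at
most $2\lambda(\ln n!+k\ln2)+1$ queries. For every randomized learner, some target and
oracle force at least $\lambda k/4$ queries in expectation.
\end{lemma}

\begin{proof}
The learner gives every ranking an initial weight of one. In each round it forms the
digraph of all arcs that are backward for less than a $1/\lambda$ fraction of the weight.
By the definition of $\lambda$, this digraph is $r$-representable, and the learner presents a
committee that represents it. Suppose the returned pair is one on which the majority places
$i$ before $j$. Then $j\to i$ is not an arc, so rankings with $i$ before $j$ carry at least a
$1/\lambda$ fraction of the weight. The learner halves their weights. The target is halved
only on a lie, so after $T$ returned pairs we have $2^{-k}\le n!\,(1-\frac1{2\lambda})^T$.
This gives the first claim.

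For the second, take a $(1/\lambda)$-consensus $G$ that is not $r$-representable, and draw
$\pi^\star$ from a distribution witnessing the consensus. Consider the rule that always
returns the first arc of $G$ missing from the majority tournament. The resulting arcs are
independent of $\pi^\star$, and each is a lie with probability at most $1/\lambda$. By
Markov's inequality, the first $T=\lfloor\lambda k/2\rfloor$ of them include at most $k$ lies
with probability at least $1/2$. The oracle follows the rule until it would need a $(k+1)$-st
lie, and is truthful from then on. The expected number of queries is at least
$(T+1)/2\ge\lambda k/4$, and some fixed target attains this average.
\end{proof}

\subsection{The Upper Bound}\label{sec:upper}

The upper bound in Theorem~\ref{thm:main} is a consequence of the following theorem.

\begin{theorem}\label{thm:girth}
There is an absolute constant $C$ such that, for every $n\ge2$ and odd $r$, every
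$n$-vertex digraph of girth at least $n^{C/r^2}2^{C\sqrt{\log n}}$ is $r$-representable.
\end{theorem}

We need one external result. It is a weak form of the integrality-gap bound for feedback
vertex sets, applied to the fractional solution that assigns $1/g$ to every vertex.

\begin{theorem}[\cite{Sey95,ENSS98}]\label{thm:fvs}
There is a constant $C_0\ge1$ with the following property. Let $n\ge2$, and consider a
digraph with at most $n$ vertices, girth at least $g$, and nonnegative vertex weights.
Some set of vertices that meets every directed cycle carries at most a
$C_0(\log n)^2/g$ fraction of the total weight.
\end{theorem}

\paragraph{Warm-up: a bound for small $r$.}
Let $B=4n^{2/(r+1)}$, and suppose the girth is at least $C_0B\log^2n$. Start with unit
weights and repeat the following $r$ times: take a set $F$ from Theorem~\ref{thm:fvs} and
multiply the weights in $F$ by $B$. The total weight at most doubles each time, so it ends
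at no more than $2^rn<B^{(r+1)/2}$. Hence every vertex lies in fewer than half of the sets.
For each $F$, list the other vertices in topological order and append $F$. Only arcs with
their tail in $F$ can be backward, so these $r$ orders represent the digraph. Thus
$\lambda_r(n)=O(n^{2/(r+1)}\log^2n)$.

\paragraph{Parameters.}
Let $c\ge64$ be a power of two; it will be the number of columns. Put
\[
    N=\frac c8,\qquad t=\frac c{64}-1,\qquad
    L=\bigl\lceil\sqrt{\log n}\,\bigr\rceil,\qquad K=2^L,\qquad M=(1+\log n)2^L,
\]
\[
    w=\bigl\lceil 8cM\,n^{512/c^2}\bigr\rceil,\qquad
    \Delta=4(L+1)w,\qquad R=K\Delta .
\]
Fix an $n$-vertex digraph $G=(V,E)$ whose girth is at least
\begin{equation}\label{eq:girth}
    2C_0R\log^2n\;=\;c\,n^{512/c^2}\,2^{O(\sqrt{\log n})}.
\end{equation}
We will show that $G$ is $(4c+1)$-representable. Write $\dist(x,y)$ for the length of a
shortest directed path from $x$ to $y$.

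\paragraph{Coordinates.}
Call a sequence of distinct vertices \emph{sorted} if $\dist(y',y)>R$ whenever $y'$ comes
after $y$. Consider the digraph with an arc $x\to y$ whenever $0<\dist(x,y)\le R$. Its girth
is at least $2C_0\log^2n$, so by Theorem~\ref{thm:fvs} every set of vertices has an acyclic
subset of at least half its size. A topological order of this subset is sorted. By
repetition, $V$ is partitioned into at most $1+\log n$ sorted sequences. We fix such a
partition and attach a coordinate system to each sequence.

\begin{lemma}\label{lem:coordinates}
For every sorted sequence $Y$ there are functions
$\varphi_1,\dots,\varphi_L\colon V\to\{0,\dots,K\Delta-1\}$ with the following properties,
where the $i$-th \emph{digit} of $x$ means $\lfloor\varphi_i(x)/\Delta\rfloor$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $x\to x'$ is an arc and the first $i-1$ digits of $x$ and $x'$ agree, then
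$\varphi_i(x')\ge\varphi_i(x)-1$.
\item If $y\in Y$, then $\varphi_i(y)\equiv\Delta/2\pmod\Delta$ for all $i$.
\item If $x\to y$ is an arc, $y\in Y$, and $\varphi_L(x)>0$, then $x$ and $y$ differ in some
digit.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K^L\ge n$, we can label the members of $Y$, in order, by lexicographically increasing
strings $(s_1(y),\dots,s_L(y))\in\{0,\dots,K-1\}^L$. For a string $\nu$ of length $i-1$, let
$Y_\nu$ consist of the members whose labels start with $\nu$, and set
\[
    F_\nu(x)=\max\Bigl(\{0\}\cup
    \bigl\{\Delta s_i(y)+\tfrac\Delta2-\dist(y,x):y\in Y_\nu\bigr\}\Bigr).
\]
Define $\varphi_i(x)=F_\nu(x)$ recursively, where $\nu$ is the string of the first $i-1$
digits of $x$. Property (a) holds because $\dist(y,x')\le\dist(y,x)+1$.

Let $y\in Y_\nu$. A member $y'\in Y_\nu$ with $s_i(y')>s_i(y)$ comes after $y$, so
$\dist(y',y)>K\Delta$ and its term in $F_\nu(y)$ is negative. Therefore
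$F_\nu(y)=\Delta s_i(y)+\Delta/2$. By induction on $i$, the digits of $y$ spell its label,
and (b) holds.

Suppose (c) fails. Then the maximum defining $\varphi_L(x)$ is attained by some $y'$ whose label
agrees with that of $y$ in the first $L-1$ places, and $\dist(y',x)<K\Delta$. As
$\varphi_L(x)\ge\Delta s_L(y)$, we have $s_L(y')\ge s_L(y)$. So $y'$ equals $y$ or comes after
it, and there is a walk from $y'$ to $y$ of positive length at most $R$. This contradicts
either the girth assumption or the sortedness of $Y$.
\end{proof}

\paragraph{Constructing a row.}
Given $H\subseteq V$, call an order \emph{$H$-clean for $v$} if all arcs between $v$ and $H$,
in either direction, are forward in it. The next lemma is the main step.

\begin{lemma}\label{lem:row}
There is a random choice of a set $H\subseteq V$ and linear orders $\pi_1,\dots,\pi_c$ on $V$
such that, for every vertex $v$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
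\item $\Pr[v\notin H]\le(7cM/w)^{t+1}$;
\item in every outcome, all but at most $8t+2$ of the orders are $H$-clean for $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Rounding.}
For an integer $p$, let $h(p)$ be its distance from the nearest multiple of $\Delta$. For an
integer $1\le\theta\le\Delta/2$, define
\[
    \rd_\theta(p)=
    \begin{cases}
        \text{the multiple of $\Delta$ nearest to $p$}, & h(p)<\theta,\\
        \Delta\lfloor p/\Delta\rfloor+\Delta/2, & h(p)\ge\theta .
    \end{cases}
\]
This function is nondecreasing. Its level sets are integer intervals whose endpoints satisfy
$h\in\{\theta-1,\theta\}$. Each $p$ is within $|h(p)-\theta|$ of an endpoint of its own level
set.

\smallskip\emph{Tests and guards.}
A \emph{test} consists of a sequence $Y$ from our partition and a nonempty set
$Z\subseteq[L]$. We omit $Y$ from the notation. The test reads the coordinate
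$\varphi_Z:=\varphi_{\min Z}$ of the system attached to $Y$. Its \emph{guards} are the tests
$Z\cup\{i\}$ with $i<\min Z$ and the same $Y$. A test $Z'$ guards at most one test, namely
$Z'\setminus\{\min Z'\}$. There are at most $M$ tests. List them by decreasing $|Z|$, breaking
ties arbitrarily, so that every test comes after its guards.

Independently for each test, choose a threshold $\theta_Z$ uniformly from
\[
    2w\,(L+1-|Z|)+\{1,\dots,w\}.
\]
Since $w\ge c$, we have $\theta_Z+c\le\Delta/2$, and also $\theta_{Z'}+c\le\theta_Z$ whenever
$|Z'|>|Z|$. Put
\[
    e_Z(x)=h(\varphi_Z(x))-\theta_Z .
\]
For $0\le b\le c$, call $x$ \emph{$b$-active} at $Z$ if $e_{Z'}(x)\ge b$ for every guard $Z'$
of $Z$. This condition becomes stronger as $b$ grows. For $b\in[c]$, the \emph{$b$-key} of $x$
at $Z$ is $\rd_{\theta_Z+b}(\varphi_Z(x))$ if $x$ is $b$-active at $Z$, and is $0$ otherwise.
We record three facts.

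\begin{enumerate}[label=(F\arabic*),leftmargin=34pt]
\item \emph{If $x$ is $0$-active at $Z$, then it is $c$-active at every guard of $Z$.}

A guard of the guard $Z\cup\{i\}$ has the form $Z''=Z\cup\{i,i'\}$ with $i'<i$. It reads the
same coordinate as the guard $Z'=Z\cup\{i'\}$ of $Z$, and $|Z''|>|Z'|$. Hence
$e_{Z''}(x)\ge e_{Z'}(x)+c\ge c$.

\item \emph{Let $x\to x'$ be an arc whose endpoints have equal $b$-keys at all guards of $Z$. If
one endpoint is $b$-active at $Z$, then both are, their first $\min Z-1$ digits agree, and
$\varphi_Z(x')\ge\varphi_Z(x)-1$.}

By (F1), the key of the active endpoint at the guard $Z\cup\{i\}$ is $\Delta s+\Delta/2$,
where $s$ is its $i$-th digit. This is not a multiple of $\Delta$. So the other endpoint also has
$i$-th digit $s$ and satisfies $e_{Z\cup\{i\}}\ge b$. Now apply
Lemma~\ref{lem:coordinates}(a).

\item \emph{The endpoints of an arc $x\to y$ have different $b$-keys at some test.}

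Take the sequence $Y$ that contains $y$, and $Z=\{L\}$. By Lemma~\ref{lem:coordinates}(b), $y$
is $b$-active at $Z$ and its key there is $\varphi_L(y)\equiv\Delta/2\pmod\Delta$. If all keys
were equal, the first $L-1$ digits would agree by (F2). Equality at $Z$ would show that the last
digits agree and that $\varphi_L(x)>0$, contrary to Lemma~\ref{lem:coordinates}(c).
\end{enumerate}

\emph{The set $H$.}
Say that $x$ is \emph{near} $Z$ if $|e_Z(x)|\le2c+1$, and let $H$ consist of the vertices that
are near at most $t$ tests. The coordinates are not random. So for fixed $x$ these events are
independent, and each has probability at most $(4c+3)/w\le7c/w$. A union bound over sets of $t+1$
tests proves (i).

\smallskip\emph{The exceptional orders of a vertex.}
Fix the thresholds and a vertex $v$. Call $Z$ \emph{critical} if $v$ is $0$-active at $Z$ and
$0\le e_Z(v)\le c$. Call a critical test \emph{firm} if $v$ is moreover $c$-active at it. A
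critical test that is not firm has a guard $Z'$ with $0\le e_{Z'}(v)<c$, and this guard is firm
by (F1). Guards come earlier in the list and are not shared. Consequently, in every initial
segment of the list, at least half of the critical tests are firm.

Let $\mathcal I$ be the shortest initial segment containing $4t+1$ critical tests, or the whole
list if there are fewer. Call $b\in[c]$ \emph{spoiled} for $v$ if $e_Z(v)\in\{b-1,b\}$ for some
critical $Z\in\mathcal I$. At most $8t+2$ values are spoiled.

Fix an unspoiled $b$. Write $\kappa(x)$ for the sequence of all $b$-keys of $x$ and
$\kappa_{\mathcal I}(x)$ for its restriction to $\mathcal I$. We compare these sequences
lexicographically. We claim that
\begin{equation}\label{eq:monotone}
    \kappa_{\mathcal I}(x)\le\kappa_{\mathcal I}(x')
    \qquad\text{for every arc $x\to x'$ with $v\in\{x,x'\}$.}
\end{equation}
Otherwise, at the first test $Z\in\mathcal I$ where the keys differ, $x'$ has the smaller key.
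Some endpoint is $b$-active at $Z$, since the keys are not both zero. By (F2), both are, and
$\varphi_Z(x')\ge\varphi_Z(x)-1$. As rounding is nondecreasing, $\varphi_Z(x')$ and
$\varphi_Z(x)$ are consecutive integers in different level sets of $\rd_{\theta_Z+b}$. Both are
then endpoints, so $e_Z(v)\in\{b-1,b\}$. Thus $Z$ is critical and $b$ is spoiled, a
contradiction.

Next we claim that
\begin{equation}\label{eq:sandwich}
    \kappa(u)<\kappa(u')
    \qquad\text{whenever $u\to v\to u'$ and $u,u'\in H$.}
\end{equation}
If $\mathcal I$ is the whole list, this follows from \eqref{eq:monotone} and (F3). Otherwise
$\mathcal I$ contains at least $2t+1$ firm tests. If \eqref{eq:sandwich} fails, then
\eqref{eq:monotone} forces
$\kappa_{\mathcal I}(u)=\kappa_{\mathcal I}(v)=\kappa_{\mathcal I}(u')$. Let $Z\in\mathcal I$ be
firm. By (F2), all three vertices are $b$-active at $Z$, and
\[
    \varphi_Z(u)\le\varphi_Z(v)+1,\qquad \varphi_Z(u')\ge\varphi_Z(v)-1 .
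\]
The three values lie in one level set $[\alpha,\beta]$ of $\rd_{\theta_Z+b}$. Since
$|e_Z(v)-b|\le c$, the value $\varphi_Z(v)$ is within $c$ of $\alpha$ or of $\beta$. In the first
case $\varphi_Z(u)\in[\alpha,\alpha+c+1]$, and in the second
$\varphi_Z(u')\in[\beta-c-1,\beta]$. The function $h$ is $1$-Lipschitz, and $h-\theta_Z$ lies in
$[0,c]$ at both $\alpha$ and $\beta$. Hence $u$ or $u'$ is near $Z$. This holds for $2t+1$ tests,
contradicting $u,u'\in H$.

\smallskip\emph{The orders.}
To form $\pi_b$, first sort $H$ by the sequences of $b$-keys, breaking ties arbitrarily. Suppose
$b$ is not spoiled for $v$. If $v\in H$, then $v$ has at most $t$ critical tests, because it is
near each of them. So $\mathcal I$ is the whole list, and \eqref{eq:monotone} and (F3) show that
all arcs between $v$ and $H$ are forward. If $v\notin H$, then by \eqref{eq:sandwich} its
in-neighbors in $H$ all precede its out-neighbors in $H$, and we insert $v$ between the two
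groups. The remaining vertices are inserted anywhere. The insertions do not interfere with one
another, since only positions relative to $H$ matter. This proves (ii).
\end{proof}

\paragraph{Packing the rows into a committee.}
Apply Lemma~\ref{lem:row} independently $N$ times, obtaining sets $H_a$ and orders $\pi_{a,b}$ for
$a\in[N]$ and $b\in[c]$. Since $N(t+1)=c^2/512$, a given vertex misses every $H_a$ with
probability at most $(7cM/w)^{c^2/512}<1/n$. Fix an outcome in which the sets cover $V$, and
shrink them to a partition. For every $v$ and $a$, at most $8t+2<c/8$ of the orders $\pi_{a,b}$
fail to be $H_a$-clean for $v$.

Choose sets $\Gamma_1,\dots,\Gamma_N\subseteq[c]$ of size $c/2$ with
$|\Gamma_{a'}\setminus\Gamma_a|=c/4$ for all $a\ne a'$. Distinct linear hyperplanes of
$\mathbb F_2^{\log c}$ have this property. We assign each $v\in H_a$ to cells of the table
$[N]\times[c]$ as follows.
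\begin{itemize}[itemsep=1pt]
\item It is a \emph{host} in the cell $(a,b)$ for every $b\in\Gamma_a$.
\item For each $a'\ne a$, it is a \emph{guest} in one cell $(a',b)$, where
$b\in\Gamma_{a'}\setminus\Gamma_a$ and $\pi_{a',b}$ is $H_{a'}$-clean for $v$. These guest cells
lie in distinct columns.
\end{itemize}
The guest cells can be chosen greedily: among the $c/4$ candidate columns, fewer than $c/8$ are
unclean and fewer than $N=c/8$ have already been used. Every vertex now occupies at most one cell
in each column.

Let an order vote $+1$ on a forward arc and $-1$ on a backward arc. Given disjoint ordered blocks,
regard every remaining vertex as a block of its own. Form two orders by listing the blocks in
opposite sequences, keeping the given order inside each block. Their total vote is twice the
block's vote on an arc inside a block, and zero on all other arcs.

We use this device twice for each column $b$. The first time, the blocks are the occupants of the
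cells $(a,b)$, ordered by $\pi_{a,b}$. The second time, they are the guests of these cells, ordered
by the reverse of $\pi_{a,b}$. This produces $4c$ orders. Their total vote on an arc $u\to v$ is
twice the sum of the votes of the orders $\pi_{a,b}$, taken over the cells that contain both
endpoints with at least one of them as a host.

Let $u\in H_a$ and $v\in H_{a'}$. If $a\ne a'$, there are exactly two such cells: the guest cell of
$v$ in row $a$ and the guest cell of $u$ in row $a'$. Both were chosen clean, so the total vote is
$4$. If $a=a'$, there are $c/2$ such cells and fewer than $c/8$ of them vote $-1$, so the total
exceeds $c/2$. After adding one arbitrary order, every arc still has a positive total. Thus $G$ is
$(4c+1)$-representable.

\begin{proof}[Proof of Theorem~\ref{thm:girth}]
Take $C\ge257^2$. If $r<257$, the hypothesis makes the girth larger than $n$, so the digraph is
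acyclic. If $257\le r\le259+\sqrt{\log n}$, let $c$ be the largest power of two with $4c+1\le r$.
Then $c\ge64$ and $r/9\le c\le r$, so \eqref{eq:girth} is $n^{O(1/r^2)}2^{O(\sqrt{\log n})}$, as
required. For the largest odd $r$ in this range the bound is $2^{O(\sqrt{\log n})}$, and the same
bound therefore serves for all larger $r$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and let $B^d$ be the closed
Euclidean unit ball.

\begin{theorem}[Gromov's waist inequality {\cite{Gro03}; see \cite[Theorem 1.1]{Kla17}}]
\label{thm:waist}
Let $1\le\ell\le d$. Every continuous map $\mathbb R^d\to\mathbb R^\ell$ has a fiber $F$ such that
$\gamma_d(F+\rho B^d)\ge\gamma_\ell(\rho B^\ell)$ for all $\rho>0$.
\end{theorem}

Call a nonzero vector $z\in\mathbb Z^d$ \emph{positive} if its first nonzero coordinate is positive.

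\begin{lemma}\label{lem:coincidence}
Let $\ell,m$ be positive integers, $d=2\ell$, and $S=4\ell m^2$. For every continuous
$f\colon[0,S]^d\to\mathbb R^\ell$ there are points $x,x'$ and a positive $z\in\mathbb Z^d$ such that
\[
    f(x)=f(x')\qquad\text{and}\qquad\|x'-x-mz\|_\infty\le2 .
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the standard normal distribution function and put
$T(\xi)=(S\Phi(\xi_1),\dots,S\Phi(\xi_d))$. This is an $S$-Lipschitz homeomorphism from
$\mathbb R^d$ onto $(0,S)^d$ that carries $\gamma_d$ to the uniform distribution. Apply
Theorem~\ref{thm:waist} to $f\circ T$ with $\rho=1/S$, and let $A=T(F+\rho B^d)$. Every point of
$A$ is within distance $1$ of $T(F)$, and $f$ is constant on $T(F)$.

The ball $\rho B^\ell$ contains the cube $[-\frac1{S\ell},\frac1{S\ell}]^\ell$, and the normal
density exceeds $1/8$ on $[-1,1]$. Hence
\[
    \operatorname{vol}(A)\;\ge\;S^d\gamma_\ell(\rho B^\ell)\;>\;S^{2\ell}(4S\ell)^{-\ell}\;=\;m^d .
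\]
So $A$ cannot map injectively into the torus $\mathbb R^d/m\mathbb Z^d$ (Blichfeldt's principle).
Two points of $A$ therefore differ by $mz$ for a nonzero $z\in\mathbb Z^d$, and after swapping them
if necessary $z$ is positive. Take $x,x'\in T(F)$ within distance $1$ of these two points.
\end{proof}

\begin{lemma}\label{lem:hard}
Let $r\ge1$, $q\ge2$, and $m\ge7$ be integers, and put $\ell=r(q-1)$. There is a
$(6\ell/m)$-consensus with at most $(5\ell m^2)^{2\ell}$ vertices such that, for any $r$ linear
orders, some arc is forward in at most $\frac r2\bigl(1+\frac1q\bigr)$ of them.
\end{lemma}

\begin{proof}
Let $d=2\ell$, $S=4\ell m^2$, and $V=\{0,\dots,S\}^d$. Put an arc $u\to v$ whenever
\[
    \|v-u-mz\|_\infty\le3\qquad\text{for some positive }z\in\mathbb Z^d .
\]
Choose $s$ uniformly from $\{0,\dots,m-1\}$, and sort $V$ lexicographically by the vectors
$\bigl(\lfloor(u_i+s)/m\rfloor\bigr)_{i\le d}$, breaking ties arbitrarily. For an arc as above,
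\[
    \lfloor(v_i+s)/m\rfloor=\lfloor(u_i+s)/m\rfloor+z_i
\]
fails for a given $i$ with probability at most $3/m$. If it holds for every $i$, the arc is
forward. So the digraph is a $(3d/m)$-consensus.

Now fix $r$ orders, and let $\pos_j(u)$ be the position of $u$ in the $j$-th one. For
$x\in[0,S]^d$, obtain $U_x\in V$ by independently rounding each $x_i$ up with probability
$x_i-\lfloor x_i\rfloor$, and down otherwise. Then $\|U_x-x\|_\infty<1$, and the law of $U_x$ is
continuous in $x$. Fix $\sigma>0$, let $\xi$ be an independent standard normal variable, and set
\[
    X_{j,x}=\pos_j(U_x)+\sigma\xi .
\]
The function $(x,y)\mapsto\Pr[X_{j,x}\le y]$ is continuous and strictly increasing in $y$.
Therefore the quantiles of $X_{j,x}$ at levels $\frac1q,\dots,\frac{q-1}q$ are unique and
continuous in $x$. Let $f(x)\in\mathbb R^\ell$ list these quantiles for all $j\in[r]$, and take
$x,x'$ from Lemma~\ref{lem:coincidence}.

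Use independent randomness at $x$ and $x'$, with normal variables $\xi$ and $\xi'$. The integer vector
$U_{x'}-U_x-mz$ has sup norm less than $4$, so $U_x\to U_{x'}$ is always an arc. For each $j$, the
common quantiles divide the line into $q$ intervals, and $X_{j,x}$ and $X_{j,x'}$ fall into
independent, uniformly distributed intervals. Hence $\Pr[X_{j,x}<X_{j,x'}]\le\frac{q+1}{2q}$, and so
\[
    \Pr\bigl[\pos_j(U_x)<\pos_j(U_{x'})\bigr]\le\frac{q+1}{2q}+\delta(\sigma),
    \qquad \delta(\sigma):=\Pr\bigl[\sigma|\xi-\xi'|\ge1\bigr].
\]
Summing over $j$ shows that some arc is forward in at most $\frac r2(1+\frac1q)+r\delta(\sigma)$
orders. The digraph and the orders do not depend on $\sigma$, and $\delta(\sigma)\to0$ as
$\sigma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound on $\lambda_r(n)$ follows from Theorem~\ref{thm:girth}. For the lower bound, let
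$m=\lfloor n^{1/(4r^2)}/(3r)\rfloor$. If $m<7$, the claimed bound is less than $1$. Otherwise apply
Lemma~\ref{lem:hard} with $q=r+1$, so that $\ell=r^2$. The digraph has at most
$(5r^2m^2)^{2r^2}\le n$ vertices. It is not $r$-representable, because
$\frac r2\bigl(1+\frac1{r+1}\bigr)<\frac{r+1}2$. Thus
\[
    \lambda_r(n)\ge\frac m{6r^2}\ge\frac{n^{1/(4r^2)}}{24r^3}.
\]
For large $n$ and $r\le(\log n)^{1/4}$ we have $2^{\sqrt{\log n}}\le n^{1/r^2}$ and
$24r^3\le n^{1/(8r^2)}$. The statement about queries now follows from Lemma~\ref{lem:reduction}.
\end{proof}

\paragraph{Close votes are necessary.}
Fix $r$, and suppose that every arc must be forward in at least $2r/3$ of the orders. With $q=4$,
Lemma~\ref{lem:hard} gives an $O_r(n^{-1/(12r)})$-consensus on at most $n$ vertices for which this
is impossible. Conversely, let $\eps<n^{-6/r}/8$ and sample $r$ orders from a distribution that
witnesses an $\eps$-consensus. The requirement fails with probability at most
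$n^22^r\eps^{r/3}<1$. So the exponent for a two-thirds majority is $\Theta(1/r)$.

\section{Growing Committees}\label{sec:growing}

We now prove the two bounds in Theorem~\ref{thm:log}. Its last sentence then follows from
Lemma~\ref{lem:reduction}.

\subsection{The Upper Bound}

Let $\eps\le n^{-4/(r+1)}/4$, and draw $r$ independent orders from a distribution that witnesses an
$\eps$-consensus. The probability that some arc is backward in at least $(r+1)/2$ of them is at most
$n^22^r\eps^{(r+1)/2}\le1/2$. Hence the consensus is $r$-representable, and
$\lambda_r(n)\le4n^{4/(r+1)}$.

\subsection{The Lower Bound}

We use the bounded-differences inequality \cite{McD89}. If $u$ is uniform on a product of $d$ finite
sets and $g$ is $1$-Lipschitz in the Hamming distance, then each of the events
$g(u)\ge\mathbb Eg+s$ and $g(u)\le\mathbb Eg-s$ has probability at most $e^{-2s^2/d}$, for every $s>0$.

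\begin{lemma}\label{lem:concentration}
Let $m\ge6$ be even and let $d=4(r+1)m^2$. There is a $(4/m)$-consensus on $m^d$ vertices that is
not $r$-representable.
\end{lemma}

\begin{proof}
Let $V=\{0,\dots,m-1\}^d$, with an arc $u\to v$ whenever $u_i<v_i$ for all but at most $4d/m$
indices $i$. Sorting by a uniformly random coordinate shows that this is a $(4/m)$-consensus.

Fix $r$ orders. Split $V$ into equal halves $A$ and $B$, and process the orders one at a time. Scan
the current order until half of one of the two sets has been seen. Keep that half, together with
equally many unseen elements of the other set. The sizes remain integral because $2^{r+1}$ divides
$|V|$. At the end, $A$ and $B$ have density $2^{-r-1}$, and every order places one of them entirely
before the other. By symmetry, assume that the majority places $B$ before $A$. It suffices to find
an arc from $A$ to $B$.

Let $u$ be uniform on $V$, and let $u^+=u+(1,\dots,1)\bmod m$, which is also uniform. Put
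$s=d/(2m)$, so that
\[
    e^{-2s^2/d}=e^{-2(r+1)}<2^{-r-1}<\tfrac13 .
\]
The Hamming distance from $u$ to $A$ vanishes with probability $2^{-r-1}$, so by the lower-tail
bound its mean is less than $s$. By the upper-tail bound, it exceeds $2s=d/m$ with probability less
than $1/3$. The same holds for the distance from $u^+$ to $B$. Finally, the probability that more
than $2d/m$ coordinates of $u$ equal $m-1$ is less than $1/3$. Choose $u$ for which none of these
three events occurs, and let $a\in A$ and $b\in B$ be nearest to $u$ and $u^+$ respectively. Then
$b_i=a_i+1$ for all but at most $4d/m$ indices, so $a\to b$ is an arc.
\end{proof}

Take the largest even $m$ with $4(r+1)m^3\le\log n$. If $m\ge6$, then $m^d\le n$ and the lemma gives
$\lambda_r(n)\ge m/4$. Otherwise $(\log n)/r$ is bounded and we use $\lambda_r(n)\ge2$. In both cases
$\lambda_r(n)=\Omega\bigl(((\log n)/r)^{1/3}\bigr)$, which completes the proof of
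Theorem~\ref{thm:log}.

\section{Open Questions and Future Directions}\label{sec:open}

\paragraph{Few lies.}
Lemma~\ref{lem:reduction} determines the query complexity, in terms of $\lambda_r(n)$, only when
$k=\Omega(n\log n)$. Is the complexity $\Theta(n\log n+\lambda_r(n)k)$ for all $k$? For $r=1$ this is
the theorem of \cite{AMM26}. We do not know how to combine their log-concave update with our
committees.

\paragraph{Three orders.}
Our constants in the exponent are far apart. For $r=3$ we know only that $\lambda_3(n)$ lies between
$\Omega(n^{1/36})$ and $O(\sqrt n\log^2n)$. The same bounds hold for the girth that forces three
disjoint feedback arc sets. What is the correct exponent?

\paragraph{Intermediate committee sizes.}
Theorem~\ref{thm:main} determines $\log\lambda_r(n)$ up to a constant factor for
$r\le(\log n)^{1/4}$, while Theorem~\ref{thm:log} shows that the formula $n^{\Theta(1/r^2)}$ fails by
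the time $r$ reaches $\sqrt{\log n}$. How large must a committee be for a lie to cost only
polylogarithmically many queries?

\subsection*{AI disclosure}
This paper, including its proofs, was produced by an AI system (Claude).

\begin{thebibliography}{GNYZ25}
\small

\bibitem[AMM26]{AMM26}
N.~Alon, S.~Moran, and S.~Moran.
Sorting from counterexamples. arXiv:2608.21579, 2026.

\bibitem[Ang88]{Ang88}
D.~Angluin.
Queries and concept learning. \emph{Machine Learning} 2, 1988.

\bibitem[BBG+19]{BBG+19}
G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters, and H.~G. Seedig.
$k$-Majority digraphs and the hardness of voting with a constant number of voters.
\emph{J. Comput. Syst. Sci.} 105, 2019.

\bibitem[CH26]{CH26}
L.~Chindelevitch and A.~Harutyunyan.
Tournaments determined by three and five voters. arXiv:2607.26690, 2026.

\bibitem[EM64]{EM64}
P.~Erd\H{o}s and L.~Moser.
On the representation of directed graphs as unions of orderings.
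\emph{Publ. Math. Inst. Hungar. Acad. Sci.} 9, 1964.

\bibitem[ENSS98]{ENSS98}
G.~Even, J.~Naor, B.~Schieber, and M.~Sudan.
Approximating minimum feedback sets and multicuts in directed graphs.
\emph{Algorithmica} 20, 1998.

\bibitem[GNYZ25]{GNYZ25}
G.~Gutin, M.~A. Nielsen, A.~Yeo, and Y.~Zhou.
Feedback arc sets and feedback arc set decompositions in weighted and unweighted oriented graphs.
arXiv:2501.06935, 2025.

\bibitem[Gro03]{Gro03}
M.~Gromov.
Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.} 13, 2003.

\bibitem[HLM21]{HLM21}
S.~Hanneke, R.~Livni, and S.~Moran.
Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games.
In \emph{COLT}, 2021.

\bibitem[Kla17]{Kla17}
B.~Klartag.
Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.} 27, 2017.

\bibitem[LS93]{LS93}
N.~Linial and M.~Saks.
Low diameter graph decompositions. \emph{Combinatorica} 13, 1993.

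\bibitem[LW94]{LW94}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm. \emph{Inform. and Comput.} 108, 1994.

\bibitem[Mae85]{Mae85}
M.~Maekawa.
A $\sqrt N$ algorithm for mutual exclusion in decentralized systems.
\emph{ACM Trans. Comput. Syst.} 3, 1985.

\bibitem[McD89]{McD89}
C.~McDiarmid.
On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[McG53]{McG53}
D.~C. McGarvey.
A theorem on the construction of voting paradoxes. \emph{Econometrica} 21, 1953.

\bibitem[Sey95]{Sey95}
P.~D. Seymour.
Packing directed circuits fractionally. \emph{Combinatorica} 15, 1995.

\bibitem[ST09]{ST09}
D.~Shepardson and C.~A. Tovey.
Smallest tournaments not realizable by $2/3$-majority voting.
\emph{Soc. Choice Welf.} 33, 2009.

\bibitem[Ste59]{Ste59}
R.~Stearns.
The voting problem. \emph{Amer. Math. Monthly} 66, 1959.

\bibitem[Tve69]{Tve69}
A.~Tversky.
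Intransitivity of preferences. \emph{Psychological Review} 76, 1969.

\end{thebibliography}

\end{document}
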